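# Label Disclosure by Hellinger Weights in Federated Learning with Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hellinger-weighted federated learning (FL), a client perturbs its model update but reports, without noise, the Hellinger distance between its label distribution and the uniform one. We determine how much the exact value of this number discloses. For a client with $n$ samples, $C$ classes and Dirichlet($\alpha$) label skew, we find the limiting fraction of the entropy of the sorted label histogram that is disclosed, in every regime with $C\to\infty$ and $n/C\to\infty$. The limit is never below $6/\pi^2\approx0.61$, and this constant is optimal. We also locate the threshold for exact recovery for every $\alpha$. It has a phase transition at $\alpha=1/2$. In the critical window, the optimal recovery probability tends to $(1+\lambda)e^{-\lambda}$ for $\alpha>1/2$ and to a different explicit law for $\alpha=1/2$, where $\lambda$ is the limiting mean number of pairs of counts whose product is a square.

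**Keywords:** federated learning; Hellinger distance; label inference; non-IID data; squarefree integers

**MSC:** 68P27; 60C05; 94A17

## 1. Introduction

Federated learning (FL) trains a shared model from the updates of many clients [1]. When the clients' data are non-IID, it can help to weight each update according to the client's label distribution. The HW-DPFL algorithm of Tan, Wu and Tao [2] uses the Hellinger distance from a balanced distribution. FedDisco [3] uses other discrepancies, and its authors argue that the exact label distribution cannot be inferred from such a scalar.

HW-DPFL adds Gaussian noise to the model parameters to obtain differential privacy (DP). The Hellinger distance reaches the parameter server (PS) unperturbed, and the privacy theorems of [2] do not cover it. A nonconstant deterministic release violates DP, but this says nothing about the size of the leak. We therefore ask: *what fraction of a client's label histogram does its Hellinger weight disclose, and how does the degree of non-IID skew affect recovery?*

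Earlier work recovers label counts from model updates [4,5]. The closest attack known to us is that of Aggarwal et al. [6], who use number theory to recover labels from one exact log-loss score. Their attacker designs a query that makes the score injective. Here the attacker is passive and the score is not injective. Rada et al. [7] show that another sum of square roots, the Sombor index, determines the edge-type counts of a chemical tree, where only finitely many radicands occur. Moon and Rosenberg [8] count the values taken by two diversity indices. Square products of random integers are studied in [9]. To our knowledge, neither the disclosed entropy nor the optimal recovery probability has been determined for the Hellinger distance.

Our contributions are the following:

(1) We compute the limiting disclosed fraction of the entropy of the sorted histogram. It is $1$ when $C^2/n\to0$, it is $6/\pi^2$ when $C^2/n\to\infty$, and it is never less than $6/\pi^2$ (Theorem 1);

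(2) For Dirichlet skew with $\alpha\ge1/2$, we find the limit of the optimal probability of exact recovery throughout the critical window, and a decoder that attains it (Theorem 2);

(3) We find the threshold for exact recovery for every Dirichlet parameter and for IID data (Theorem 3).

Section 2 collects preliminaries, and Section 3 describes the attacker. Section 4 treats the disclosed information and a private alternative. Section 5 treats the convergence of the recovery probability. Sections 6–8 give an example, a discussion and conclusions.

## 2. Preliminary

### 2.1. Hellinger Weights

A client has label counts $x=(x_1,\dots,x_C)$ with sum $n$. Put $m=n/C$. The reported weight $h(x)\ge0$ satisfies

$$h(x)^2=\frac1{2n}\sum_{i=1}^C(\sqrt{x_i}-\sqrt m)^2=1-\frac{R(x)}{\sqrt{nC}},\qquad R(x)=\sum_{i=1}^C\sqrt{x_i}.\tag{1}$$

Given $n$ and $C$, knowing $h$ is equivalent to knowing $R$, whether or not the counts are normalized. Since $h$ is symmetric, it can disclose at most the multiset $[x]$ of counts, which we call the *sorted histogram*. This is itself treated as private data [10].

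### 2.2. Non-IID Data

We use the Dirichlet model of label skew [11]. Class probabilities are drawn from $\mathrm{Dir}(\alpha,\dots,\alpha)$, and $X$ is the histogram of $n$ labels drawn with these probabilities. Smaller $\alpha$ means stronger skew. The value $\alpha=\infty$ denotes IID uniform labels.

**Assumption 1.** *The parameter $\alpha\in(0,\infty]$ is fixed, $C\to\infty$ and $m\to\infty$.*

This assumption is in force except in Propositions 1 and 2. We write $a\ll b$ for $a=O(b)$, with constants that may depend on fixed parameters. "With high probability" (w.h.p.) means with probability tending to one.

For $\alpha<\infty$, define

$$p(v)=\frac{\Gamma(v+\alpha)}{\Gamma(\alpha)\,v!}(1-z)^\alpha z^v,\qquad z=\frac{n+1}{n+C\alpha}.$$

For $\alpha=\infty$, let $p$ be the Poisson law with mean $m$. Let $Q=p^{\otimes C}$, and let $\Sigma$ be the sum of the coordinates. The law $P$ of $X$ has the standard representation $P=Q(\,\cdot\mid\Sigma=n)$.

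For finite $\alpha$, put $\theta=-\log z\sim\alpha/m$ and $f(t)=\alpha^\alpha t^{\alpha-1}e^{-\alpha t}/\Gamma(\alpha)$. Stirling's formula gives

$$p(v)\asymp m^{-\alpha}(v+1)^{\alpha-1}e^{-\theta v}\quad(v\ge0),\qquad p(v)\sim\frac{f(v/m)}m\quad(v\to\infty,\ v=O(m)).\tag{2}$$

**Lemma 1.** *(a) Under $Q$, the value $n$ is a mode of $\Sigma$, and $Q(\Sigma=n)\gg1/n$.*

*(b) For fixed $k$, the ratio $P(X_1=v_1,\dots,X_k=v_k)/\prod_ip(v_i)$ is uniformly bounded. It tends to $1$ uniformly for $v_i=O(m)$ if $\alpha<\infty$, and for $v_i=m+O(\sqrt m)$ if $\alpha=\infty$.*

Appendix A contains the proof.

### 2.3. Sums of Square Roots

Every positive integer is uniquely of the form $da^2$ with $d$ squarefree. We call $d$ its *kernel*, and the letter $d$ always denotes a squarefree integer. There are $6y/\pi^2+O(\sqrt y)$ squarefree integers up to $y$.

**Lemma 2** (Besicovitch [12])**.** *The numbers $\sqrt d$ are linearly independent over $\mathbb Q$.*

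Let $N_v$ be the number of counts equal to $v$. Then

$$R=\sum_dA_d\sqrt d,\qquad A_d=\sum_{a\ge1}aN_{da^2}.$$

Thus $h$ and the sequence $A=(A_d)$ determine each other.

## 3. System Model

The PS is honest but curious. It knows $n$ and $C$, observes the exact value of $h(X)$ once, and ignores the model updates. Our results therefore hold at every level of parameter noise.

**Definition 1.** *With $H$ denoting Shannon entropy and $I$ mutual information, the disclosed fraction and the optimal recovery probability are*

$$\mathcal F=\frac{I(h(X);[X])}{H([X])}=\frac{H(A)}{H(N)},\qquad \rho(n,C)=\max_gP\big(g(h(X))=[X]\big).$$

Two positive counts *collide* if they have the same kernel. The PS knows the *merged set* $M=\{dA_d^2:A_d>0\}$, which contains every positive count that does not collide.

A *split* is a triple $s=(d,a,b)$ with $1\le a\le b$. It replaces the entry $d(a+b)^2$ by

$$v(s)=da^2\quad\text{and}\quad v'(s)=db^2,$$

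and its *cost* is $u(s)=dab=\sqrt{v(s)v'(s)}$. A split preserves $R$ and lowers the sum of the entries by $2u(s)$. The inverse operation is a *merge*.

Call $X$ *simple* if no count is zero and no three counts share a kernel. In that case, $[X]$ arises from $M$ by a set $\mathcal S$ of splits, one for each colliding pair. Algorithm 1 tries to find this set.

> **Algorithm 1: Decoding a Hellinger weight**
>
> **Input:** $n$, $C$, $h$.
>
> 1. Determine $M$. Set $K=C-|M|$ and $U=\frac12\big(\sum_{y\in M}y-n\big)$.
> 2. List the sets of $K$ splits of distinct entries of $M$ with total cost $U$. If there is none, declare failure.
> 3. Choose a listed set that minimizes $\prod_s v(s)$.
>
> **Output:** the multiset obtained by applying these splits to $M$.

## 4. Privacy Analysis

### 4.1. Collision Probabilities

Let $\alpha<\infty$, and let $q_d=\sum_{a\ge1}p(da^2)$ be the probability of kernel $d$ under $p$. By (2),

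$$q_d\ll m^{-\alpha}d^{\alpha-1}e^{-\theta d/2}\sum_{a\ge1}a^{2\alpha-2}e^{-\theta da^2/2}.$$

Comparison of the sum with an integral gives

$$q_d\ll e^{-\theta d/2}\cdot\begin{cases}(md)^{-1/2},&\alpha>1/2,\\(md)^{-1/2}\log(2+m/d),&\alpha=1/2,\\m^{-\alpha}d^{\alpha-1},&\alpha<1/2.\end{cases}\tag{3}$$

### 4.2. The Disclosed Fraction

**Theorem 1.** *Let $\alpha<\infty$ and $C^2/n\to\kappa\in[0,\infty]$. Then $\mathcal F\to\Lambda(\kappa)$, where $\Lambda(0)=1$, $\Lambda(\infty)=6/\pi^2$, and otherwise*

$$\Lambda(\kappa)=\frac6{\pi^2}\cdot\frac{\int_0^\infty H\big(\sum_{a\ge1}a\,\xi_{t,a}\big)\,dt}{\int_0^\infty H(\xi_{t,1})\,dt}.\tag{4}$$

*Here $\xi_{t,1},\xi_{t,2},\dots$ are independent, and $\xi_{t,a}$ is Poisson with mean $\kappa f(a^2t)$. Moreover, $\liminf\mathcal F\ge6/\pi^2$ along every sequence satisfying Assumption 1.*

**Proof of Theorem 1.** Note that $C^2/n=C/m$.

*Case 1: $\kappa=0$.* Let $B$ be the multiset of colliding counts. Together, $M$ and $B$ determine $[X]$. With $\gamma=\min(\alpha,1/3)$, (3) gives $q_d\ll m^{-1}(d/m)^{\gamma-1}$. By Lemma 1(b), for every $\eta>0$,

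$$\frac{\mathbb E|B|}C\ll\sum_{d\le\eta m}q_d+C\max_{d>\eta m}q_d\ll\eta^\gamma+\eta^{\gamma-1}\frac Cm,$$

with constants independent of $\eta$. Hence $\mathbb E|B|=o(C)$.

Suppose $|B|=k$. Adding $0,1,\dots,k-1$ to the sorted entries of $B$ gives distinct positive integers with sum at most $2n$. So there are at most $\binom{2n}k/k!\le(2e^2n/k^2)^k$ choices of $B$. The logarithm of this bound is $k\log(m/C)+O(C)$. Therefore

$$H([X]\mid h)\le H(B)=o\big(C\log(m/C)\big).$$

On the other hand, (2) and Lemma 1 give

$$H(X)=C\,\mathbb E\log\frac1{p(X_1)}+\log Q(\Sigma=n)\ge C\log m-\log n-O(C).$$

Thus $H([X])\ge H(X)-\log C!\ge(C-1)\log(m/C)-O(C)$, and $\mathcal F\to1$.

*Preparation for $\kappa>0$.* Let $\Pi$ be the law under which the $N_v$ are independent Poisson variables with means $\mu_v=Cp(v)$. Conditioning $\Pi$ on $\sum N_v=C$ and $\sum vN_v=n$ gives the true law of $N$. This event has probability $\gg n^{-2}$ by Lemma 1(a). Hence every event determined by $N$ has $P$-probability at most $O(n^2)$ times its $\Pi$-probability.

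The Rényi entropy $H_s(W)=(1-s)^{-1}\log\sum_wP(W=w)^s$ is nonincreasing in $s$. Consequently, for $W=N$ or $W=A$ and fixed $1/2\le s<1<s'\le\infty$,

$$H^\Pi_{s'}(W)-O(\log n)\le H(W)\le H^\Pi_s(W)+O(\log n).\tag{5}$$

Under $\Pi$, both $N$ and $A$ have independent coordinates, so their Rényi entropies are sums over coordinates.

For any variable $V$ with values in $\{0,1,2,\dots\}$,

$$H_{1/2}(V)\le\tfrac12\log(1+\operatorname{Var}V)+O(1),\qquad H_{1/2}(V)\ll(\mathbb EV^2)^{1/2}.\tag{6}$$

Both bounds follow from Cauchy–Schwarz applied to $\sum_j\sqrt{P(V=j)}$. Use the weights $1+(j-\mathbb EV)^2/(1+\operatorname{Var}V)$ for the first, and the weights $j^2$ on $j\ge1$ for the second. Finally, under $\Pi$, (2) gives

$$\mathbb EA_d\le\operatorname{Var}A_d=\sum_aa^2\mu_{da^2}\ll\mu_d\,(1+m/d)^{\alpha+1/2}.\tag{7}$$

*Case 2: $0<\kappa<\infty$.* If $v/m\to t>0$ and $d/m\to t$, then under $\Pi$ the variables $N_v$ and $A_d$ converge in law to $\xi_{t,1}$ and $\sum_aa\xi_{t,a}$. Their second moments stay bounded. So their Rényi entropies of each fixed order $s\ge1/2$, $s\ne1$, converge locally uniformly in $t$.

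By (2), (6) and (7), these entropies are $O\big((1+|\log t|)e^{-\alpha t/4}\big)$, where $t=(v+1)/m$ or $t=d/m$. This bound is integrable. Since squarefree integers have density $6/\pi^2$,

$$\frac{H_s^\Pi(N)}m\to\int_0^\infty H_s(\xi_{t,1})\,dt,\qquad\frac{H_s^\Pi(A)}m\to\frac6{\pi^2}\int_0^\infty H_s\Big(\sum_aa\xi_{t,a}\Big)dt.$$

Insert these limits in (5), use $\log n=o(m)$, and let $s,s'\to1$. Dominated convergence gives (4).

*Case 3: $\kappa=\infty$.* Put $\ell=\log(C/m)$ and $v_0=2\ell/\theta$. For $v>v_0$ we have $\mu_v\ll e^{-\theta(v-v_0)/2}$. By (6) and (7), these coordinates contribute $O(m)$ to $H^\Pi_{1/2}(N)$ and to $H^\Pi_{1/2}(A)$.

Now let $v\le v_0$. Every atom of $N_v$ has mass $O(\mu_v^{-1/2})$. For squarefree $v$ the same holds for $A_v$, which is $N_v$ plus an independent variable. Together with (2), (6) and (7), this shows that $H_\infty^\Pi$ and $H_{1/2}^\Pi$ of each of these variables equal

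$$\tfrac12(\ell-\theta v)_++O\Big(1+\Big|\log\frac{v+1}m\Big|\Big).$$

The errors sum to $O(m\ell\log\ell)$, and $\log n=\ell+2\log m=o(m\ell^2)$. Summing the main terms in (5), over all $v$ and over squarefree $v$ respectively, yields

$$H(N)\sim\frac{m\ell^2}{4\alpha},\qquad H(A)\sim\frac6{\pi^2}\cdot\frac{m\ell^2}{4\alpha}.$$

Finally, adding an independent variable cannot decrease entropy, so (4) is at least $6/\pi^2$. The last assertion follows by passing to subsequences on which $C^2/n$ converges in $[0,\infty]$. □

### 4.3. Private Release of the Weight

The leak can be closed with an error bound that does not depend on $C$. We apply the Lipschitz extension method of [13] and the Laplace mechanism [14]. Neighboring datasets differ in one record.

**Proposition 1.** *For $0<\varepsilon\le1$, there is an $\varepsilon$-DP estimate $\tilde h$ with $\mathbb E|\tilde h-h(x)|\le(n\varepsilon)^{-1/2}$ for all $x$. This is optimal up to an absolute constant if $C\ge2$ and $m\ge1/\varepsilon$ is an integer.*

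**Proof of Proposition 1.** Put $k(x,y)=\|x-y\|_1/2$. By (1) and the triangle inequality, $|h(x)-h(y)|\le\sqrt{k(x,y)/n}$. Let $\Delta=\frac12\sqrt{\varepsilon/n}$ and

$$g(x)=\min_y\{h(y)+\Delta k(x,y)\},$$

where $y$ ranges over histograms with sum $n$. Then $g$ has sensitivity at most $\Delta$, and $0\le h-g\le1/(4n\Delta)$. Adding Laplace noise of scale $\Delta/\varepsilon$ to $g$ proves the upper bound.

For the lower bound, take $k=\lceil1/\varepsilon\rceil$, $x=(0,2m,m,\dots,m)$ and $y=(k,2m-k,m,\dots,m)$. Then $h(x)^2-h(y)^2\ge\sqrt{mk}/(2n)$ and $h(x)\le\sqrt{m/n}$, so $h(x)-h(y)\ge\frac14\sqrt{k/n}$. The output laws at $x$ and $y$ agree within a factor $e^2$. The two expected errors therefore sum to at least $\frac14e^{-2}\sqrt{k/n}$. □

## 5. Convergence Analysis

We now study exact recovery. Table 1 defines the parameter $\lambda_n$ that governs it.

**Table 1.** The parameter $\lambda_n$ and the order of $C$ at which $\lambda_n\asymp1$.

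| Data | $\lambda_n$ | Critical order of $C$ |
|---|---|---|
| IID | $C/\sqrt m$ | $n^{1/3}$ |
| $1/2<\alpha<\infty$ | $\dfrac{3\alpha\,\Gamma(\alpha-1/2)^2}{4\pi^2\,\Gamma(\alpha)^2}\cdot\dfrac{C^2\log m}m$ | $(n/\log n)^{1/3}$ |
| $\alpha=1/2$ | $\dfrac{C^2\log^3m}{8\pi^3m}$ | $n^{1/3}/\log n$ |
| $\alpha<1/2$ | $C/m^\alpha$ | $n^{\alpha/(1+\alpha)}$ |

Let $\mathcal P_\lambda$ be the Poisson process on $\{0<\beta<\beta'<1\}$ with intensity $6\lambda\beta\,d\beta\,d\beta'$. Its total intensity is $\lambda$.

**Lemma 3.** *Let $1/2\le\alpha<\infty$ and $\lambda_n\to\lambda\in(0,\infty)$. Then $X$ is simple w.h.p., and $K$ converges in law to $\mathrm{Poisson}(\lambda)$.*

*(a) If $\alpha>1/2$, the probability that some colliding count lies outside $[m/L,Lm]$ tends to zero as $n\to\infty$ and then $L\to\infty$.*

*(b) If $\alpha=1/2$, the process of points $(\log_mv(s),\log_mv'(s))$, $s\in\mathcal S$, converges in law to $\mathcal P_\lambda$.*

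Appendix B contains the proof.

The next lemma limits every decoder. It is a counting converse in the spirit of [15]. For $Y\ge0$, define

$$Z_Y(x)=\sum_{[y]}\frac{Q([y])}{Q([x])},$$

where $[y]$ ranges over multisets of $C$ nonnegative integers with $R(y)=R(x)$ and $|\sum y_i-n|\le Y$. Here

$$Q([x])=C!\prod_v\frac{p(v)^{N_v}}{N_v!}.\tag{8}$$

Letting the sum of $y$ vary spares us from solving the equation for the total cost exactly.

**Lemma 4.** *For every decoder and every $T>0$, the probability that it succeeds and $Z_Y(X)\ge T(2Y+1)$ is at most $1/T$.*

**Proof of Lemma 4.** The correctly decoded multisets have distinct values of $R$, so their families of multisets $[y]$ are disjoint. By Lemma 1(a),

$$\mathbb E\big[Z_Y(X)\mathbf 1_{\rm success}\big]\le\frac{Q(|\Sigma-n|\le Y)}{Q(\Sigma=n)}\le2Y+1.$$

Apply Markov's inequality. □

**Theorem 2.** *Let $1/2\le\alpha<\infty$ and $\lambda_n\to\lambda\in(0,\infty)$. Then $\rho(n,C)$ and the success probability of Algorithm 1 have the same limit. For $\alpha>1/2$, it is $(1+\lambda)e^{-\lambda}$. For $\alpha=1/2$, it is*

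$$\Phi(\lambda)=\Pr\Big(\sum_{j\in J}\beta_j<\max_{j\in J}(\beta_j+\beta_j')\ \text{ for every nonempty set $J$ of points of }\mathcal P_\lambda\Big).\tag{9}$$

The inequality in (9) always holds for $|J|\le2$, so $\Phi(\lambda)\ge(1+\lambda+\lambda^2/2)e^{-\lambda}$. It also forces $\sum_j\beta_j<2$, so $\Phi(\lambda)\to0$ as $\lambda\to\infty$.

**Proof of Theorem 2.** In this window, $C=m^{1/2-o(1)}$, $C=o(\sqrt m)$ and $n\le m^{3/2}$. By (2), $p(v)\ll(mv)^{-1/2}$ for $v\ge1$. By Lemma 3, we may assume that $X$ is simple and $K\le L$, where $L$ is fixed and tends to infinity at the end.

*Step 1: if $\alpha>1/2$, Algorithm 1 succeeds when $K\le1$.* This is clear for $K=0$. For $K=1$, failure requires a second split with the same cost $u$ as the true one. It cannot split the same entry, because a sum and a product determine an unordered pair. So it splits a third count, which is at least $4u$.

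Let $\tau_3(u)$ be the number of ordered factorizations of $u$ into three factors. By Lemma 1(b), the probability that such three counts exist is

$$\ll C^3m^{-3/2}\sum_{u\ge1}\frac{\tau_3(u)^2}{u^{3/2}}=o(1).$$

*Step 2: if $\alpha>1/2$, every decoder fails when $K\ge2$.* By Lemma 3(a), we may assume that all colliding counts lie in $[m/L,Lm]$. Call a split *admissible* if

$$m\le d(a+b)^2\le2m,\qquad a<b\le2a,\qquad a+b\le m^{1/8}.$$

A count has at most $m^{1/8}$ admissible splits. Grouping by $j=a+b$, their expected number under $p$ is $\gg\sum_{12\le j\le m^{1/8}}j\cdot j^{-2}\gg\log m$. By Chernoff's bound, the $C$ counts have $\gg C\log m$ admissible splits in total, except with $Q$-probability at most $\exp(-m^{1/4})$. By Lemma 1(a), this also holds w.h.p. under $P$.

Merge two fixed colliding pairs, and apply admissible splits to two different non-colliding counts. This gives $\gg(C\log m)^2$ distinct multisets $[y]$ of size $C$ with $R(y)=R(X)$. Each replaces six entries of order $m$ by six others of order $m$. The new entries have multiplicity one, so (2) and (8) give $Q([y])\gg Q([X])$.

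Hence, for some fixed $Y=O(m)$,

$$Z_Y(X)\gg C^2\log^2m\asymp m\log m.$$

By Lemma 4, success on this event has probability $O(1/\log m)$. Steps 1 and 2 give the limit $(1+\lambda)e^{-\lambda}$.

*Step 3: if $\alpha=1/2$, Algorithm 1 succeeds when (9) holds with a margin.* Fix $\eta>0$ and suppose that

$$\prod_{s\in J}\sqrt{v(s)}\le m^{-\eta}\max_{s\in J}u(s)\quad\text{for every nonempty }J\subseteq\mathcal S.\tag{10}$$

Suppose that the algorithm selects $\mathcal S'\ne\mathcal S$. Put $J=\mathcal S\setminus\mathcal S'$ and $J'=\mathcal S'\setminus\mathcal S$. These sets have equal total cost, and $\prod_{J'}v(s)\le\prod_Jv(s)$.

Let $s_*=(d,a,b)$ have the largest cost in $J$. If $J'$ contains a split $(d,a',a+b-a')$ of the same entry, remove it from $J'$ to obtain $J''$. Otherwise, put $a'=0$ and $J''=J'$. In both cases $a'\notin\{a,b\}$. Equality of the total costs becomes

$$d(a-a')(b-a')=t\ne0,\qquad t=\sum_{s\in J''}u(s)-\sum_{s\in J\setminus\{s_*\}}u(s).\tag{11}$$

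With $W=\prod_{J''}\sqrt{v(s)}$, (10) gives

$$dab\ge m^\eta\max(1,a')\,W.\tag{12}$$

We take a union bound over all configurations satisfying (11) and (12). A configuration specifies the splits in $J'$ and the positions and values of the counts whose kernels occur in $J\cup J'$. It involves at most $2L$ kernels and $4L$ counts, so Lemma 1(b) applies.

First fix the part of the configuration that belongs to kernels other than that of $s_*$. This fixes $t$ and $W$. For each $a'\le n$, the divisor bound shows that (11) has $m^{o(1)}$ solutions $(d,a,b)$. Each contributes at most $C^2p(da^2)p(db^2)\ll1/(dab)$. By (12), the sum over $a'$ and these solutions is at most $m^{-\eta+o(1)}/W$.

It remains to sum over the other kernels with the weight $1/W$. This sum is bounded by a product over kernels. A kernel carried by a single count must be split in $J''$, and contributes

$$\sum_{d,a,b\le n}\frac{C\,p(d(a+b)^2)}{a\sqrt d}\ll\sum_{d,a,b\le n}\frac1{dab}\ll\log^3n.$$

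A kernel carried by a colliding pair may or may not be split in $J''$. By (3), it contributes at most

$$C^2\sum_dq_d^2\,\Big(1+\sum_{1\le j\le n}\frac1j\Big)\ll\log n.$$

So the probability that (10) holds and the algorithm fails is at most $m^{-\eta+o(1)}$.

*Step 4: if $\alpha=1/2$, every decoder fails when (9) fails with a margin.* Suppose that all colliding counts lie in $[m^\eta,m]$ and that some nonempty $J\subseteq\mathcal S$ satisfies

$$\prod_{s\in J}\sqrt{v(s)}\ge m^\eta\max_{s\in J}u(s).\tag{13}$$

Choose a power of two $D$ with $D\le\max_Ju(s)<2D$, so that $m^\eta/2\le D\le m$. For $1\le v\le4m$ we have $p(v)\asymp(mv)^{-1/2}$. By Chernoff's bound and Lemma 1(a), w.h.p. there are $\gg C\sqrt{D/m}$ counts of the form $9d$ in $[D,2D]$, simultaneously for all powers of two $D$ in this range.

Merge the pairs in $J$, and split $|J|$ non-colliding counts of this form as $9d\mapsto(d,4d)$. There are $\gg(C\sqrt{D/m})^{|J|}$ distinct outcomes, and their sums are within $Y=4LD$ of $n$. Each split multiplies (8) by a factor $\gg(mD)^{-1/2}$. Merging the pair $s$ multiplies it by a factor $\gg\sqrt{m\,v(s)}$. Therefore

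$$Z_Y(X)\gg\Big(\frac C{\sqrt m}\Big)^{|J|}\prod_{s\in J}\sqrt{v(s)}\ge m^{\eta-o(1)}D.$$

Apply Lemma 4 to each of the $O(\log m)$ values of $D$. Success on this event has probability $o(1)$.

Almost surely, no inequality in (9) holds with equality. By Lemma 3(b), as $\eta\to0$ and $L\to\infty$, the limiting probabilities of the events in Steps 3 and 4 tend to $\Phi(\lambda)$ and $1-\Phi(\lambda)$. □

**Theorem 3.** *For every $\alpha\in(0,\infty]$, we have $\rho(n,C)\to1$ if $\lambda_n\to0$, and $\rho(n,C)\to0$ if $\lambda_n\to\infty$.*

**Proof of Theorem 3.**

*Case 1: $\lambda_n\to0$ and $\alpha<\infty$.* The probability of a zero count or a collision is $\ll Cp(0)+C^2\sum_dq_d^2$. This tends to zero by (2) and (3). So $M=[X]$ w.h.p.

*Case 2: $\lambda_n\to0$ and $\alpha=\infty$.* Stirling's formula and the inequality $v\log(v/m)-v+m\ge(\sqrt v-\sqrt m)^2$ give $p(v)\ll m^{-1/2}e^{-(\sqrt v-\sqrt m)^2/2}$. Put $r_a=a\sqrt d-\sqrt m$. For $a\ne b$ we have $r_a^2+r_b^2\ge d/2$, so

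$$\sum_{a\ne b}p(da^2)p(db^2)\ll\frac{e^{-d/8}}m\Big(\sum_ae^{-r_a^2/4}\Big)^2\ll\frac{e^{-d/8}}m.$$

Since $C^2/m\to0$, w.h.p. all counts with a common kernel are equal. Also, $G=\sum_i(\sqrt{X_i}-\sqrt m)^2$ has mean at most $C$, so $CG<m/4$ w.h.p.

On these events, let $y$ have the same $n$, $C$ and $h$ as $X$. By (1), it has the same $G$, so it has no zero entry. If $k_d$ of its entries have kernel $d$, Cauchy–Schwarz gives

$$|A_d\sqrt d-k_d\sqrt m|\le\sqrt{CG}<\sqrt m/2.$$

Thus $k_d$ is the same for $y$ and $X$. A second application of Cauchy–Schwarz gives

$$n=\sum_iy_i\ge\sum_{d:\,k_d>0}\frac{dA_d^2}{k_d}=\sum_iX_i=n.$$

Equality forces $[y]=[X]$.

*Case 3: $\lambda_n\to\infty$ and $1/2\le\alpha<\infty$.* Fix $\lambda>0$. Choose $C'\le C$ so that the parameter in Table 1, evaluated at $C'$ and $m$, tends to $\lambda$. Reveal the last $C-C'$ counts to the decoder. The first $C'$ counts then follow the same Dirichlet model with sample size $n'=X_1+\dots+X_{C'}$. Hence $\rho(n,C)\le\mathbb E\rho(n',C')$.

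The counts are exchangeable with a fixed sum, so they are negatively correlated. Thus $\operatorname{Var}n'\ll C'm^2$, and $n'/(C'm)\to1$ in probability. It follows that $\limsup\rho(n,C)$ is at most the limit in Theorem 2. Let $\lambda\to\infty$.

*Case 4: $\lambda_n\to\infty$, and $\alpha<1/2$ or $\alpha=\infty$.* Put $r=0$ if $\alpha<1/2$, and $r=\lfloor\sqrt m\rfloor$ if $\alpha=\infty$. By a classical Prouhet–Tarry–Escott identity, the triples

$$\{(r+1)^2,(r+5)^2,(r+6)^2\},\qquad\{(r+2)^2,(r+3)^2,(r+7)^2\}$$

have equal sums and equal sums of square roots. Each of these six values has $Cp(v)\asymp\lambda_n\to\infty$. Lemma 1(b) with $k=1,2$ then gives $N_v/(Cp(v))\to1$ in probability.

For fixed $j$, replace $j$ copies of the first triple by $j$ copies of the second. This multiplies (8) by a factor that tends to $1$ in probability. Since $j$ is arbitrary, $Z_0(X)\to\infty$ in probability. Lemma 4 gives $\rho\to0$. □

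## 6. Example

Take $n=600$ and $C=10$, the client size and number of classes in the experiments of [2]. Suppose that the weight corresponds to

$$R=2+6\sqrt3+\sqrt{22}+\sqrt{35}+\sqrt{57}+\sqrt{70}+\sqrt{91}+\sqrt{110}+\sqrt{151}.$$

Then $M=\{4,108,22,35,57,70,91,110,151\}$, so $K=1$ and $U=24$. The only split of $4$ has cost $1$, and the splits of $108$ have costs $15$, $24$ and $27$. The sorted histogram must therefore be

$$4,\ 12,\ 22,\ 35,\ 48,\ 57,\ 70,\ 91,\ 110,\ 151.$$

For a fixed number of classes, such recovery is asymptotically typical and needs only $O(\log n)$ digits.

**Proposition 2.** *Fix $C\ge2$ and $\alpha<\infty$. Then $\rho(n,C)\to1$ as $n\to\infty$, even if $h$ is observed with an error of at most $\frac13(2\sqrt{nC})^{-4^C}$.*

**Proof of Proposition 2.** For $C=2$, the identity $R^2=n+2\sqrt{x_1x_2}$ determines $[x]$. Let $C\ge3$. The probability that some count is below $\eta n$ tends to zero as $n\to\infty$ and then $\eta\to0$. Every other histogram has probability $O_\eta(n^{1-C})$. Only $O(n^{C-3}\sum_{d\le n}n/d)=O(n^{C-2}\log n)$ histograms contain a collision. So $M=[X]$ w.h.p.

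For the precision, we use the classical norm argument [16]. A nonzero difference $R(x)-R(y)$ is an algebraic integer with at most $4^C$ conjugates, each of modulus at most $2\sqrt{nC}$. Their product has modulus at least one. By (1), distinct weights therefore differ by at least $(2\sqrt{nC})^{-4^C}$. □

## 7. Discussion

Failure of exact recovery is a poor sign of privacy. Between the threshold of Table 1 and $C=o(\sqrt n)$, every decoder fails w.h.p., yet the disclosed fraction tends to one for every finite $\alpha$. Skew with $\alpha<1/2$ lowers the recovery threshold by a power of $n$, but leaves the constant $6/\pi^2$ unchanged.

The weight alone does not say which class has which count. However, suppose that the PS also has estimates of the class counts, with errors below half the smallest gap between distinct counts. Rounding each estimate to the nearest recovered count then gives the exact labeled histogram.

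Our results concern the real-valued weight specified in [2], and they are information-theoretic. The bounds against all decoders remain valid after rounding. The positive results make no claim about 64-bit arithmetic, or about the time needed to obtain $M$ from digits. The recent separation bounds of [17] still require a number of digits exponential in $C$, and we do not determine the precision that is actually needed.

## 8. Conclusions

Under Dirichlet label skew, the exact Hellinger weight asymptotically discloses at least a fraction $6/\pi^2$ of the entropy of the sorted label histogram. Below an explicit threshold on the number of classes, it discloses the whole sorted histogram w.h.p. The weight should therefore be included in the privacy budget, which can be done with error $(n\varepsilon)^{-1/2}$. The limit laws inside the critical window for IID data and for $\alpha<1/2$ are left for future work.

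## Appendix A

**Proof of Lemma 1.** Let $\alpha<\infty$, $r=C\alpha$ and $r'=(C-k)\alpha$. We may assume $r'>1$. Under $Q$, the law of $\Sigma$ is

$$g_r(j)=\frac{\Gamma(j+r)}{\Gamma(r)\,j!}(1-z)^rz^j.$$

The quotient $g_r(j+1)/g_r(j)=z(j+r)/(j+1)$ decreases in $j$ and equals $1$ at $j=n$. So $n$ is a mode. The mean is $(n+1)r/(r-1)=O(n)$, and Markov's inequality then gives $g_r(n)\gg1/n$.

The ratio in (b) equals $g_{r'}(n-\sum v_i)/g_r(n)$. First,

$$\frac{g_{r'}(n)}{g_r(n)}=(1-z)^{-k\alpha}\,\frac{\Gamma(n+r')\,\Gamma(r)}{\Gamma(n+r)\,\Gamma(r')}\to1.$$

Next, the quotient $g_{r'}(j-1)/g_{r'}(j)=j/(z(j+r'-1))$ increases in $j$, so it is at most $1+O(1/n)$ for $1\le j\le n$. This proves boundedness. For $j=n-O(m)$, the same quotient is at least

$$1-\frac{(r-1)(n+1-j)}{(j+r-1)(n+1)}=1-O(1/n).$$

Multiplying $O(m)=o(n)$ such quotients proves the convergence.

For $\alpha=\infty$, the two sums are Poisson with means $n$ and $n-km\sim n$. The first has mode $n$, and the remaining claims follow from Stirling's formula. □

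## Appendix B

**Proof of Lemma 3.** By (2) and (3), we have $Cp(0)\to0$, $C\max_dq_d\to0$ and $C^2\sum_dq_d^2=O(1)$. Therefore

$$C^j\sum_dq_d^j\to0\qquad(j\ge3),\tag{A1}$$

and $X$ is simple w.h.p. We next compute the expected number of colliding pairs under $Q$.

Let $\alpha>1/2$. Uniformly for $d\le m/\log m$, (2) gives the Riemann sum

$$\sum_{a:\ m/L\le da^2\le Lm}p(da^2)\sim\frac1{\sqrt{md}}\int_{1/\sqrt L}^{\sqrt L}f(s^2)\,ds.$$

By (2), the omitted values of $a$ contribute at most $\eta_L(md)^{-1/2}$, where $\eta_L\to0$ as $L\to\infty$. By (3), the kernels $d>m/\log m$ contribute $O(\log\log m/m)$ to $\sum_dq_d^2$. Since

$$\int_0^\infty f(s^2)\,ds=\frac{\sqrt\alpha\,\Gamma(\alpha-1/2)}{2\,\Gamma(\alpha)},\qquad\sum_{d\le y}\frac1d=\frac6{\pi^2}\log y+O(1),$$

we obtain $\binom C2\sum_dq_d^2\to\lambda$. The same estimates and Lemma 1(b) prove (a).

Let $\alpha=1/2$. Then $p(v)\sim(2\pi mv)^{-1/2}$ for $\log m\le v\le m/\log m$. Writing $d=m^\delta$, we get, uniformly for $\beta,\delta\in[0,1]$,

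$$\sum_{a:\ da^2\le m^\beta}p(da^2)=\frac{\log m}{\sqrt{8\pi md}}\big((\beta-\delta)_++o(1)\big).$$

The terms with $da^2>m$ add $O((md)^{-1/2})$ to $q_d$. By (3), the expected number of collisions involving them is $O(C^2\log^2m/m)=o(1)$. The expected number of colliding pairs $i<j$ with $X_i\le m^\beta$ and $X_j\le m^{\beta'}$ tends to

$$3\lambda\int_0^1(\beta-\delta)_+(\beta'-\delta)_+\,d\delta.$$

The corresponding density is $3\lambda\min(\beta,\beta')$. Ordering the two counts turns it into $6\lambda\beta$ on $\beta<\beta'$.

In both cases, consider the factorial moments of the process of colliding pairs under $P$. By Lemma 1(b), tuples of disjoint pairs contribute products of the limiting means just computed. By (A1), tuples with overlapping pairs contribute $o(1)$. The method of moments gives the stated Poisson limits. When $X$ is simple, $K$ equals the number of colliding pairs. □
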